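# Adaptive Experiments with Small Effects and Many Arms: The Price of Universality

Claude

*Autonomous unpublished manuscript*

## Abstract

Qin and Russo showed that, on a fixed bandit instance, one way of exploring the suboptimal arms is asymptotically optimal however regret is weighed against speed. This paper determines how far that universality extends when the gaps and the number of arms scale polynomially with the population size $T$. We study Gaussian arms and the cost "regret plus $c$ times length," with $c\in[0,1]$. Algorithms must stay within a factor $T^{o(1)}$ of the fixed-instance complexity, uniformly over bounded instances. We evaluate them on instances where finding the best arm is worth its cost by a polynomial margin.

In this setting we find the optimal cost, including its leading constant. It keeps the Lai–Robbins form, but $\log T$ is replaced by an evidence threshold that depends on the arm and on $c$. The best worst-case cost ratio of a sampling rule that is told neither $c$ nor $T$ is exactly 2, even though the stopping rule may use both. Top-two Thompson sampling with a flat prior has an unbounded ratio, already with three arms, whatever its exploitation rate and stopping rule.

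**Keywords:** multi-armed bandits, regret minimization, best-arm identification, lower bounds, Thompson sampling

## 1. Introduction

An experimenter who will deploy one treatment to a population cares about regret and about the length of the experiment. Qin and Russo (2024) found that the balance between the two has little effect on how one should explore. Efficient experiments gather the same evidence, $\log T$, against every suboptimal arm. Only the share of measurements given to the best arm responds to the objective, and top-two Thompson sampling (Russo, 2020) is efficient once that share is tuned.

Their theory fixes the instance and lets $T$ grow, and they caution that it is not meant for barely detectable effects. Large populations, however, are often used to detect small effects or to compare many treatments. We ask what remains of the theory in that case.

We use their length–regret model. There are $T$ individuals and $K$ arms, where $2\le K\le T$. Measuring arm $i$ yields an independent $N(\theta_i,1)$ outcome. The best arm $I^*$, written $*$ in subscripts, is unique. The gaps are $\Delta_i\triangleq\theta_*-\theta_i$, and $\Delta\triangleq\min_{j\ne I^*}\Delta_j$.

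An algorithm is given $(T,K,c)$. It measures arms $I_0,\dots,I_{\tau-1}$, stops at a time $\tau\le T$, and deploys an arm $\hat I_\tau$. With $C_i\triangleq c+\Delta_i$, its cost is

$$\mathrm{Cost}_{\boldsymbol\theta}(T,\mathtt{Alg})\triangleq\mathbb E\Big[\sum_{t=0}^{\tau-1}C_{I_t}+(T-\tau)\Delta_{\hat I_\tau}\Big].$$

For positive thresholds $\boldsymbol b=(b_j)_{j\ne I^*}$, the least cost of gathering evidence $b_j$ against each arm $j$ is

$$V(\boldsymbol b)\triangleq\inf\Big\{\sum_iC_in_i\;:\;\boldsymbol n\in(0,\infty)^K,\ \ \frac1{n_*}+\frac1{n_j}\le\frac{\Delta_j^2}{2b_j}\ \text{ for all }j\ne I^*\Big\}.\tag{1}$$

For Gaussian arms, the complexity of Qin and Russo is $\mathrm{NC}^*_{\boldsymbol\theta}=V(\boldsymbol 1)$. On a fixed instance, the optimal cost is $(1+o(1))\mathrm{NC}^*_{\boldsymbol\theta}\log T$.

We let $K$, $c$ and $\boldsymbol\theta$ vary with $T$, under one restriction on algorithms and one on problems.

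**Assumption 1 (Reliable algorithm)** *There is $A_T=T^{o(1)}$ such that $\mathrm{Cost}_{\boldsymbol\theta}(T,\mathtt{Alg})\le A_T\,\mathrm{NC}^*_{\boldsymbol\theta}$ for all $K\le T$, all $c\in[0,1]$ and all $\boldsymbol\theta\in[0,2]^K$ with a unique best arm.*

**Assumption 2 (Resolvable sequence)** *The problems $(T,K,c,\boldsymbol\theta)$ in the sequence have $T\to\infty$, $c\in[0,1]$ and $\boldsymbol\theta\in[0,1]^K$. For some fixed $\gamma_0>0$, eventually $T\Delta\ge T^{\gamma_0}\mathrm{NC}^*_{\boldsymbol\theta}$.*

The first assumption is the uniform goodness of Lai and Robbins (1985), made uniform over instances. The second says that deploying the runner-up would cost much more than finding the best arm. Every fixed instance in $[0,1]^K$ satisfies it. The larger box in Assumption 1 leaves room for alternatives in which an arm is better than it appears.

**Example 1 (One close competitor and many poor arms)** *Let $\boldsymbol\theta=(1,1-\epsilon,0,\dots,0)$, with $m$ arms of mean zero and $\epsilon^{-1}\ll m\ll\epsilon^{-2}$. The top two arms account for almost all of the experiment's length, and the poor arms for almost all of its regret. An experimenter who values speed can afford extra evidence against the poor arms. One who values regret can afford extra evidence against the close competitor. We will see that no single order of exploration serves both.*

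## 2. Contributions and presentation of the main results

**Asymptotic performance limits.** Define

$$w_c(x)\triangleq\frac{c+x}{x^2},\qquad H_c(\epsilon)\triangleq\sum_{i=1}^Kw_c(\Delta_i\vee\epsilon),\qquad b(\epsilon)\triangleq\log\frac{T\epsilon}{H_c(\epsilon)}.$$

Put $b_j\triangleq b(\Delta_j)$ and $V^*\triangleq V(\boldsymbol b)$. Suppose arm $j$ were in fact best, by a margin comparable to $\Delta_j$. Missing it would cost about $T\Delta_j$, and solving that alternative instance would cost about $H_c(\Delta_j)$. The threshold $b_j$ is the logarithm of their ratio.

**Theorem 1** *Along every resolvable sequence, every reliable algorithm has $\mathrm{Cost}_{\boldsymbol\theta}(T,\mathtt{Alg})\ge(1-o(1))V^*$. One reliable algorithm has cost $(1+o(1))V^*$ along every resolvable sequence.*

The value $V^*$ can be written in the Lai–Robbins form. For $c>0$, all constraints in (1) bind at the optimum, and the first-order condition is $cn_*^2=\sum_{j\ne I^*}C_jn_j^2$. Substitution gives

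$$V^*=\sum_{j\ne I^*}\frac{C_j\,b_j}{\mathrm{KL}(\theta_j,\bar\theta_j)},\qquad\bar\theta_j\triangleq\frac{n_*\theta_*+n_j\theta_j}{n_*+n_j}.$$

For $c=0$ the formula holds with $\bar\theta_j=\theta_*$.

Evidence is no longer balanced, and the imbalance depends on the objective. In Example 1 the thresholds are, up to additive constants:

| | close competitor | each poor arm |
|---|---|---|
| $c=1$ | $\log(T\epsilon^3)$ | $\log(T/m)$ |
| $c\le\epsilon$ | $\log(T\epsilon/m)$ | $\log(T/m)$ |

Theorem 1 also gives the exact range in which the fixed-instance formula is valid.

**Corollary 1** *Along a resolvable sequence, $V^*\sim\mathrm{NC}^*_{\boldsymbol\theta}\log T$ if and only if $K/\Delta=T^{o(1)}$.*

**The price of universality.** Define the *price* of a reliable algorithm as the supremum, over resolvable sequences, of $\limsup\mathrm{Cost}_{\boldsymbol\theta}(T,\mathtt{Alg})/V^*$.

For each run, list the measurements of suboptimal arms in order. An algorithm has *universal exploration* if, for each $\boldsymbol\theta$, its runs for different $(c,T)$ can be coupled so that these lists are initial segments of one list. This holds whenever the sampling rule uses neither $c$ nor $T$. It still holds if an oracle adjusts the exploitation rate by inserting measurements of the best arm that are used only for stopping and deployment.

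**Theorem 2** *Every reliable algorithm with universal exploration has price at least 2. There is a reliable algorithm of price 2 whose sampling rule uses neither $c$ nor $T$.*

The lower bound uses Example 1 and compares two population sizes. It makes no claim about sampling rules that know $T$ but not $c$.

**Top-two Thompson sampling.** Top-two Thompson sampling (TTTS) with a flat prior first measures each arm once. In each later period, let $\alpha_i$ be the posterior probability that arm $i$ is best. TTTS draws one candidate from $\boldsymbol\alpha$, draws a second from $\boldsymbol\alpha$ conditioned to differ, and measures one of the two.

We allow any rule for choosing between the candidates, including a coin whose bias is tuned to the problem. Such tuning feeds back into exploration, so TTTS needs a separate argument.

**Theorem 3** *Let $c=1$, $0<\gamma<1/3$ and $\boldsymbol\theta=(1,1-T^{-\gamma},0)$. Every reliable algorithm that samples by flat-prior TTTS satisfies*

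$$\liminf_{T\to\infty}\frac{\mathrm{Cost}_{\boldsymbol\theta}(T,\mathtt{Alg})}{V^*}\ge\frac{1-2\gamma}{1-3\gamma}.$$

*In particular, its price is infinite.*

Informally, the evidence that TTTS gathers against an arm varies with its gap as $2\log\Delta_j$. With few arms, this is the right dependence for regret. When time is costly, the right dependence is $3\log\Delta_j$.

**Relation to earlier work.** On fixed instances, Theorem 1 reduces to the Gaussian length–regret case of Qin and Russo (2024), which connects Lai and Robbins (1985) with Garivier and Kaufmann (2016).

For regret alone, the threshold $\log(T\Delta_j^2)$ goes back to Lai (1987). Lattimore (2018) identified the many-armed thresholds that equal our $b_j$ at $c=0$. His bounds hold up to constant factors in general, with the sharp constant on fixed instances. For a constant sampling cost, the cubic scaling appears in the sequential test of Chernoff (1961), and Harding and Kandasamy (2025) give many-armed bounds that match up to polylogarithmic factors.

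To our knowledge, the sharp constant for simultaneously varying $K$, $c$ and gaps is new, as are Theorems 2 and 3. Our algorithms borrow successive elimination from Even-Dar et al. (2006), elimination against a reference arm from Karnin et al. (2013), and restarts with growing budgets from Chen et al. (2017). They are designed to establish attainability, and their error terms vanish too slowly for practical use.

## 3. Lower bounds

Write $H_c\triangleq H_c(\Delta)$ and $b_{\min}\triangleq b(\Delta)$. Let $N_i$ be the number of measurements of arm $i$ before stopping. For $u\ge1$,

$$u^{-2}w_c(x)\le w_c(ux)\le u^{-1}w_c(x),\qquad \log u\le b(u\epsilon)-b(\epsilon)\le3\log u.\tag{2}$$

Every feasible point of (1) has $n_j\ge2b_j/\Delta_j^2$ and $n_*\ge2b_{\min}/\Delta^2$. Hence

$$V^*\ge\frac{2c\,b_{\min}}{\Delta^2}+2\sum_{j\ne I^*}w_c(\Delta_j)b_j\ge H_c\,b_{\min}.\tag{3}$$

The same argument with unit thresholds, together with the feasible point $n_i=4/(\Delta_i\vee\Delta)^2$, gives $H_c\le\mathrm{NC}^*_{\boldsymbol\theta}\le4H_c$. Along a resolvable sequence we therefore have $\gamma_0\log T\le b_{\min}\le b_j\le\log T$.

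The next two lemmas concern a reliable algorithm and a resolvable sequence. Let $E$ be the event that $I^*=I^*(\boldsymbol\theta)$ is assigned to at least $T/2$ individuals, counting deployment.

**Lemma 1** *We have $\mathbb P_{\boldsymbol\theta}(E)\to1$. Fix $\delta\in(0,1)$. Suppose $j\ne I^*$, and $\boldsymbol\lambda\in[0,2]^K$ agrees with $\boldsymbol\theta$ outside $\{I^*,j\}$. If $\lambda_j\ge\theta_j$ and $\lambda_j-\lambda_i\ge\delta\Delta_j$ for all $i\ne j$, then $\mathbb P_{\boldsymbol\lambda}(E)\le e^{-(1-o(1))b_j}$, uniformly in $j$ and $\boldsymbol\lambda$.*

**Proof.** On $E^c$, regret under $\boldsymbol\theta$ is at least $T\Delta/2$. Thus $\mathbb P_{\boldsymbol\theta}(E^c)\le2A_TT^{-\gamma_0}$.

Under $\boldsymbol\lambda$, each arm $i\ne j$ has gap at least $(\delta/2)(\Delta_i\vee\Delta_j)$. This follows from the hypothesis when $\Delta_i\le2\Delta_j$, and from $\lambda_j-\lambda_i\ge\Delta_i-\Delta_j$ otherwise. By (2), $\mathrm{NC}^*_{\boldsymbol\lambda}\le16\delta^{-2}H_c(\Delta_j)$. On $E$, regret under $\boldsymbol\lambda$ is at least $T\delta\Delta_j/2$. Hence $\mathbb P_{\boldsymbol\lambda}(E)\le32\delta^{-3}A_Te^{-b_j}$. ∎

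**Lemma 2** *For fixed $\delta\in(0,1)$, $\ \max_{j\ne I^*}\mathbb P_{\boldsymbol\theta}\big(N_j\le2(1-\delta)b_j/\Delta_j^2\big)\to0$.*

**Proof.** We use the change of measure of Lai and Robbins (1985). Obtain $\boldsymbol\lambda$ by raising arm $j$ to $\theta_*+\delta\Delta_j/4$. Consider the log-likelihood ratio of $\boldsymbol\theta$ to $\boldsymbol\lambda$ over the first $2(1-\delta)b_j/\Delta_j^2$ outcomes of that arm. It is a random walk with total drift at most $(1-\delta/2)b_j$ and total variance at most $2b_j$.

By Kolmogorov's inequality, its maximum exceeds $(1-\delta/4)b_j$ with probability at most $32/(\delta^2b_j)$. The probability in the lemma is therefore at most

$$\mathbb P_{\boldsymbol\theta}(E^c)+\frac{32}{\delta^2b_j}+e^{(1-\delta/4)b_j}\,\mathbb P_{\boldsymbol\lambda}(E),$$

which tends to zero by Lemma 1. ∎

**Proof of the lower bound in Theorem 1.** Lowering the best arm may expose a tie among other arms, and Assumption 1 gives no control near such a tie. We choose alternatives that avoid this.

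Fix $\delta\in(0,1)$. For $j\ne I^*$, let $n_j=\mathbb E_{\boldsymbol\theta}N_j$, which is eventually positive by Lemma 2. Let $n_*=\mathbb E_{\boldsymbol\theta}N_*+\delta\sum_{j\ne I^*}n_j$. Since $C_*\le C_j$, we have $\sum_iC_in_i\le(1+\delta)\mathrm{Cost}_{\boldsymbol\theta}$. Put

$$x_j=\frac{\Delta_jn_j}{n_*+n_j}\le\frac{\Delta_j}{1+\delta},\qquad J_j=\frac{\Delta_j^2}{2(1/n_*+1/n_j)}=\frac{n_*x_j\Delta_j}{2}.$$

Suppose first that $x_j\le\Delta$. Set

$$\lambda_*=\theta_*-(1+\delta)x_j,\qquad \lambda_j=\theta_j+(1+\delta)(\Delta_j-x_j),$$

and leave the other means unchanged. Both new means lie in $[\theta_j,2]$. Moreover, $\lambda_j-\lambda_*=\delta\Delta_j$ and $\lambda_j\ge\theta_*-\Delta+\delta^2\Delta_j/2$. So Lemma 1 applies with $\delta^2/2$.

The relative entropy between the laws of the stopped experiment is $\sum_i\mathbb E_{\boldsymbol\theta}[N_i](\theta_i-\lambda_i)^2/2\le(1+\delta)^2J_j$. By data processing, it is at least $\mathbb P_{\boldsymbol\theta}(E)\log(1/\mathbb P_{\boldsymbol\lambda}(E))-\log2$ (Kaufmann et al., 2016, Lemma 1). Hence $J_j\ge\kappa b_j$, where $\kappa=(1-o(1))/(1+\delta)^2$ does not depend on $j$.

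This case includes a runner-up, so $n_*\Delta^2/2\ge\kappa b_{\min}$. If instead $x_j>\Delta$, then

$$J_j\ge\frac{n_*\Delta\Delta_j}2\ge\kappa\,b_{\min}\frac{\Delta_j}\Delta\ge\kappa b_j,$$

where the last step uses (2) and $b_{\min}\ge3$.

Thus $\boldsymbol n/\kappa$ is feasible in (1), and $\kappa V^*\le(1+\delta)\mathrm{Cost}_{\boldsymbol\theta}$. Let $\delta\to0$. ∎

**Proof of the lower bound in Theorem 2.** Suppose the price $\rho$ is finite. Fix a small $\delta>0$, let $\epsilon\to0$, and put $u=\log(1/\epsilon)$. Take Example 1 with $m=\lceil\epsilon^{-1-\delta^2}\rceil$, and consider two problems on this instance. The last three columns show asymptotic equivalents.

| | $c$ | $T$ | $b_2$ | $b_j$, $j\ge3$ | $V^*$ |
|---|---|---|---|---|---|
| A | $1$ | $\lceil\epsilon^{-3-\delta^2}\rceil$ | $\delta^2u$ | $2u$ | $8\delta^2u/\epsilon^2$ |
| B | $\epsilon$ | $\lceil\epsilon^{-2-\delta-\delta^2}\rceil$ | $\delta u$ | $(1+\delta)u$ | $2(1+\delta)um$ |

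Both values of $V^*$ are attained asymptotically by $n_1=n_2=4b_2/\epsilon^2$ and $n_j\sim2b_j$ for $j\ge3$. Both sequences are resolvable.

Couple the two runs as in the definition of universal exploration. By Lemma 2, $N_2^B\ge\delta u/\epsilon^2$ with probability tending to one. In problem A, $\mathbb EN_2^A\le(8\rho+o(1))\delta^2u/\epsilon^2$. Markov's inequality then gives $N_2^A<N_2^B$ with probability at least $1-8\rho\delta-o(1)$.

On this event, the list of run A is an initial segment of the list of run B. So $N_j^B\ge N_j^A$ for every poor arm $j$. By Lemma 2 applied to A, $N_j^A\ge4(1-\delta)u$ with probability tending to one, uniformly in $j\ge3$.

The cost in problem B is therefore at least $(1-8\rho\delta-o(1))\,4(1-\delta)um$. It follows that

$$\rho\ge2(1-8\rho\delta)\frac{1-\delta}{1+\delta}.$$

Let $\delta\to0$. ∎

**Proof of Corollary 1.** Since $H_c\ge1/\Delta$,

$$V^*\ge\mathrm{NC}^*_{\boldsymbol\theta}\,b_{\min}\ge\mathrm{NC}^*_{\boldsymbol\theta}(\log T-2\log H_c).$$

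Conversely, take a feasible point for the common threshold $\log T$, and multiply each $n_j$, $j\ne I^*$, by $b_j/\log T$. The result is feasible for $\boldsymbol b$, and the cost falls by at least $2\sum_{j\ne I^*}w_c(\Delta_j)\log H_c(\Delta_j)$.

The weights $w_c(\Delta_j)$ sum to at least $H_c/2$. Those with $H_c(\Delta_j)<H_c/4$ sum to less than $H_c/4$, as one sees by considering the smallest such gap. Hence

$$V^*\le\mathrm{NC}^*_{\boldsymbol\theta}\log T-\tfrac12H_c\log(H_c/4).$$

So the equivalence holds exactly when $\log H_c=o(\log T)$. Finally, $\max\{K,1/\Delta\}\le H_c\le2K/\Delta^2$. ∎

## 4. Matching algorithms

Both algorithms run a sequence of *trials*. A trial eliminates arms at decreasing scales. It estimates each threshold by comparing the stakes at the current scale with the effort already spent.

### 4.1 A trial

A trial has a level $s$ and a design parameter $a\in[0,1]$. Throughout, $s\ge\log K$ and $s$ exceeds a sufficiently large absolute constant. All $O(\cdot)$ constants are absolute. Put

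$$\eta=1/\log s,\qquad\epsilon_r=2(1+\eta)^{-r},\qquad\mathcal N=\{\lceil(1+\eta)^k\rceil:k\ge0\}\cap[1,e^{2s}].$$

Each arm has two stored streams of outcomes, called *main* and *reserve*. The averages of their first $n$ entries are $\hat\theta_i(n)$ and $\hat\theta_i'(n)$. An entry is drawn when first needed and is reused by later rounds and trials. Stream sample sizes are rounded up to $\mathcal N$.

All other outcomes are *fresh* and are used once. At scale $\epsilon$, a *rough estimate* averages $\lceil2\log^2s/(\eta\epsilon)^2\rceil$ fresh outcomes, and a *fine estimate* averages $\lceil20s/(\eta\epsilon)^2\rceil$. Either is *accurate* if its error is at most $\eta\epsilon$.

Start with $S_0=[K]$. Round $r=0,1,\dots$ has the following steps.

1. **Check.** If $S_r$ contains exactly one arm, return it. Let $G^a_r=\sum_{k\le r}|S_k|\,w_a(\epsilon_k)$. If $S_r$ is empty or $G_r^a>e^s\epsilon_r$, return nothing. Otherwise the round is *executed*, with threshold
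$$z_r=\big\lceil\eta s+\log(e^s\epsilon_r/G^a_r)\big\rceil.$$

2. **Probe.** If $|S_r|>s$, go to step 4. Otherwise set $A=S_r$. For $k=0,1,\dots$, while $|A|>1$ and $\epsilon_k\ge\epsilon_r/s$, take rough estimates at scale $\epsilon_k$ of the arms in $A$. Remove from $A$ each arm $j$ whose estimate trails the largest by at least $(1+2\eta)\epsilon_k$, and record $d_j=(1-\eta)\epsilon_k$. If one arm $i$ remains, go to step 3. Otherwise go to step 4.

3. **Test.** Choose sample sizes, by a rule given below, such that
$$\frac1{m_i}+\frac1{m_j}\le\frac{d_j^2}{2z_r}\quad(j\in S_r\setminus\{i\}),\qquad\max_{j\in S_r}m_j\le s^4/\epsilon_r^2,\tag{4}$$
and round them up. Arm $j$ is *beaten* if $\hat\theta'_i(m_i)-\hat\theta_j(m_j)\ge d_j$. If this fails, try once more with an average of $m_j$ fresh outcomes in place of $\hat\theta_j(m_j)$. Return $i$ if all other arms of $S_r$ are beaten. Otherwise return nothing.

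4. **Screen.** Take rough estimates at scale $\epsilon_r$ of all arms in $S_r$, and then fine estimates of the highest $\lceil|S_r|/s\rceil$. Let $\mu_r$ be the largest fine estimate minus $\eta\epsilon_r$. Set
$$S_{r+1}=\{j\in S_r:\hat\theta_j(2z_r/\epsilon_r^2)>\mu_r-\epsilon_r\}.$$

A returned arm is *accepted* if $e^sG_r^c\ge TG_r^a$ in every executed round. Here $G_r^c$ is defined like $G_r^a$, with $w_c$ in place of $w_a$.

Each algorithm runs trials at levels $s=k^2$ for $k=k_0,k_0+1,\dots$. It deploys the first accepted arm, unless the population is exhausted first. Let $k_{\min}$ be a large absolute constant.

- **Tuned** uses $a=c$ and $k_0=\max\{k_{\min},\lceil\sqrt{\log T}\rceil+1\}$. Its test minimizes $cm_i+\sum_{j\ne i}(c+d_j)m_j$ subject to (4).
- **Universal** uses $a=1$ and $k_0=\max\{k_{\min},\lceil\sqrt{\log K}\rceil\}$. Its test takes $m_j=4z_r/d_j^2$ and $m_i=\max_{j\ne i}m_j$. It uses $c$ and $T$ only to decide acceptance.

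Both algorithms have $c\le a$. The ratio $(c+\epsilon)/(a+\epsilon)$ is then nondecreasing in $\epsilon$, so

$$G_r^c/G_r^a\ \text{ is nonincreasing in }r,\qquad\frac{c+\epsilon_r}{a+\epsilon_r}\le\frac{G_r^c}{G_r^a}\le1.\tag{5}$$

In particular, acceptance implies $T\le e^s$.

An executed round has $|S_r|/\epsilon_r^2\le e^s$ and $\eta s\le z_r\le2s$. These bounds give the following facts.

- Fewer than $s^2$ rounds are executed, and each probe has fewer than $s^2$ steps. Also $|\mathcal N|\le s^2$.
- The sizes chosen by Universal satisfy (4), because $d_j\ge\epsilon_r/(2s)$.
- Rounding increases a stream sample size by a factor of at most $1+2\eta$.
- Round $r$ reads at most $s^5/\epsilon_r^2$ outcomes of each arm in $S_r$. The whole trial reads at most $e^{2s}$ outcomes.

### 4.2 The cost of mistakes

In Lemmas 3 and 4, $\boldsymbol\theta\in[0,2]^K$ is any instance with a unique best arm. Write $D_i=\Delta_i\vee\Delta$, so that $H_c=\sum_iw_c(D_i)\ge1$. Let $X$ be the cost of all outcomes that a trial reads, plus $T\Delta_i$ if it returns an accepted arm $i$.

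**Lemma 3** *For every event $\mathcal B$, $\ \mathbb E[X\mathbf 1_{\mathcal B}]\le\big(s^9\,\mathbb P(\mathcal B)+s^{-2}\big)H_c$.*

**Proof.** Consider all main-stream averages with sizes in $\mathcal N$, and all estimates taken in step 4. Let $\mathcal C$ be the event that each has error at most $\sqrt{20s/n}$, where $n$ is its sample size. A union bound gives $\mathbb P(\mathcal C^c)\le e^{-8s}$. Since $X\le e^{3s}$, the event $\mathcal C^c$ contributes at most $e^{-5s}$.

Work on $\mathcal C$. Fine estimates are accurate, so $\mu_r\le\theta_*$. If $I^*\in S_r$, the arm with the highest rough estimate gives $\mu_r\ge\theta_*-\sqrt s\,\epsilon_r$. Main-stream errors in step 4 are at most $\sqrt{10/\eta}\,\epsilon_r$.

Consequently, in every executed round with $I^*\in S_r$, all $i\in S_r$ have $D_i\le s\epsilon_r$. By (2), the sum of $w_c(\epsilon_r)$ over such rounds containing $i$ is at most $(1+1/\eta)s^2w_c(D_i)$. Thus, over these rounds,

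$$G_r^c\le s^3H_c,\qquad\text{and arm }i\text{ costs at most }s^9w_c(D_i).\tag{6}$$

Say that a *mistake* occurs in round $q$ if $I^*\in S_q$ and either it is screened out or the test returns another arm. Without a mistake, (6) gives $X\le s^9H_c$.

Suppose a mistake occurs in round $q$. Every arm still in play has gap at most $s\epsilon_q$. Every later executed round satisfies

$$\frac{|S_r|}{\epsilon_r^2}\le\frac{e^s\epsilon_r}{a+\epsilon_r}\le\frac{e^s\epsilon_q}{a+\epsilon_q}.$$

By (5), the later rounds together cost at most $s^8e^s\epsilon_qG_q^c/G_q^a$. An accepted deployment costs at most $Ts\epsilon_q\le s\,e^s\epsilon_qG_q^c/G_q^a$. Since $1\le e^s\epsilon_q/G_q^a\le e^{z_q-\eta s}$, (6) gives

$$X\le3s^{11}e^{z_q-\eta s}H_c.$$

For each integer $z$, we now bound the probability of $\mathcal C$ together with a mistake at threshold $z$. There are three ways it can happen.

- Screening out $I^*$ requires $\hat\theta_*(n)-\theta_*\le-\sqrt{2z/n}$ for some $n\in\mathcal N$. This has probability at most $s^2e^{-z}$.
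- The standardized reserve-stream error $\xi$ in the test is standard normal. It is independent of the main streams and of the trial's earlier choices. Beating $I^*$ at the first attempt requires
$$\xi/\sqrt m-(\hat\theta_*(n)-\theta_*)\ge\sqrt{2z(1/m+1/n)}$$
for some $m,n\in\mathcal N$. This has probability at most $s^4e^{-z}$.
- Beating $I^*$ at the second attempt has probability at most $e^{-z}$.

Summing over $z\le2s$, mistakes contribute at most $18s^{16}e^{-\eta s}H_c$. For large $s$, this and the contribution of $\mathcal C^c$ total at most $s^{-2}H_c$. ∎

### 4.3 A typical trial

Define

$$B_s(\epsilon)=\log\frac{e^s\epsilon}{H_a(\epsilon)},\qquad\sigma=\log\Big(H_a\max\Big\{\frac T{H_c},\frac1\Delta\Big\}\Big).$$

The function $B_s$ obeys the bounds for $b$ in (2), and $B_s(\epsilon)\le s+2$ for $\epsilon\le2$. Call an arm *typical* if both of its stream averages have error at most $\sqrt{2/n}\,\log s$ at every $n\in\mathcal N$.

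**Lemma 4** *There is an event $\mathcal G$, with $\mathbb P(\mathcal G^c)\le s^{-12}$, on which the following hold.*

*(a) The trial returns $I^*$ or nothing, and it returns $I^*$ if it reaches a test. If $s-3\log s\ge\sigma$, then $I^*$ is returned and accepted.*

*(b) Screening reads at most $(2B_s(\Delta_j)^++O(\eta s))/\Delta_j^2$ main entries of each typical arm $j\ne I^*$.*

*(c) A test in round $r$ has $i=I^*$. For every other $j\in S_r$,*
$$d_j\le\Delta_j\le(1+8\eta)d_j,\qquad B_s(\Delta_j)\le z_r\le B_s(\Delta)+2\eta s.$$

*(d) Apart from the main entries of typical suboptimal arms and the reserve entries of $I^*$, the outcomes read cost $O(\eta^{-8}H_c)$.*

**Proof.** Let $\mathcal G$ be the intersection of $\mathcal C$ with these events:

- The best arm and one fixed runner-up are typical.
- Atypical arms contribute at most a fraction $s^{-9}$ of each of the sums $H_c$, $H_c(\epsilon_r)$ and $H_a(\epsilon_r)$, for $r\le s^2$.
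- All probe estimates are accurate, and every second-attempt average has error at most $\sqrt{2/m_j}\,\log s$.
- In each screening, fewer than $|S_r|/s$ rough estimates are inaccurate. The estimate of $I^*$, if taken, is accurate.

Each individual deviation in this list has conditional probability at most $2e^{-\log^2s}$. Union bounds and Markov's inequality lose only a fixed power of $s$, with no factor of $K$. This proves the probability bound. Work on $\mathcal G$ from now on.

*Screening.* Suppose $I^*\in S_r$. The arms receiving fine estimates include either $I^*$ or an accurately estimated arm ranked above it. Therefore

$$\theta_*-4\eta\epsilon_r\le\mu_r\le\theta_*.$$

A typical arm has main-stream error at most $\epsilon_r\log s/\sqrt{z_r}\le\eta\epsilon_r$. So it survives if $\Delta_j<(1-\eta)\epsilon_r$, and it is removed if $\Delta_j\ge(1+5\eta)\epsilon_r$. In particular, $I^*$ is never removed, and every typical $j\in S_r$ has $\Delta_j\le(1+7\eta)\epsilon_r$.

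For the other arms, use the error bound $\sqrt{10/\eta}\,\epsilon_r$ from $\mathcal C$. In every round reached with $|S_r|\ge2$, and for $v\in\{a,c\}$, this gives

$$D_i\le\epsilon_r/\eta\quad(i\in S_r),\qquad\tfrac14H_v(\epsilon_r)\le G_r^v\le2\eta^{-3}H_v.\tag{7}$$

The upper bound on $G_r^v$ is a geometric sum, as in (6). For the lower bound, a typical arm $j$ contributes at least $\frac12w_v(\Delta_j\vee\epsilon_r)$ in the last round up to $r$ that contains it.

It follows that $z_r\le B_s(\epsilon_r)+\eta s+3$. For a typical suboptimal $j\in S_r$, write $\epsilon_r=u\Delta_j$, where $u\ge1/(1+7\eta)$. Its sample size in round $r$ is at most

$$\frac{2(1+2\eta)}{u^2\Delta_j^2}\big(B_s(\Delta_j)+3\log^+u+\eta s+3\big).$$

Entries are reused, so taking the maximum over rounds proves (b).

*Probe and test.* A probe never removes $I^*$. An arm removed at step $k$ has $\Delta_j\ge\epsilon_k$, and an arm retained has $\Delta_j<(1+4\eta)\epsilon_k$. Removed arms therefore satisfy

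$$(1+\eta)d_j\le\Delta_j\le(1+8\eta)d_j.$$

By (4), the reserve average of $I^*$ has error at most $\eta d_j/2$. The same bound holds for the main average of a typical $j$ and for any second-attempt average. So typical arms are beaten at the first attempt, and all arms are beaten by the second.

Suppose the trial returns an arm, and let $q$ be its last executed round. The fixed runner-up was either screened out in a round $k\le q$ or removed by the probe in round $q$. In either case,

$$\epsilon_q\le s\Delta.\tag{8}$$

In a test, (2) and (8) give $z_q\le B_s(\Delta)+3\log s+\eta s+3$. By (7), $z_q\ge B_s(\Delta)+\eta s-\log(2\eta^{-4})$. For $j\in S_q\setminus\{I^*\}$, (7) and (8) give $B_s(\Delta_j)\le B_s(\Delta)+3\log(s/\eta)$. These inequalities prove (c).

*Acceptance.* Suppose $s-3\log s\ge\sigma$. By (7), $e^s\epsilon_r\ge s^3\eta H_a\ge G_r^a$ whenever $|S_r|\ge2$. The budget check never fails, so $I^*$ is returned. By (7) and (8), $G_q^c\ge H_c/(4s^2)$. Thus

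$$e^sG_q^c\ge sTH_a/4\ge TG_q^a.$$

By (5), the acceptance condition also holds in the earlier rounds. This proves (a).

*Remaining costs.* By (6), atypical arms cost at most $H_c$ in total. By (7), each measurement in round $r$ costs at most $(c+\epsilon_r)/\eta$. So the rough estimates of step 4 cost $O(\eta^{-8}H_c)$ in total.

The fine estimates of round $r$, together with the main entries of $I^*$, cost

$$O\big(\eta^{-3}(|S_r|+s)\,w_c(\epsilon_r)\big).$$

Over rounds with $|S_r|>s$, this sums to $O(\eta^{-6}H_c)$. A screening round with $|S_r|\le s$ follows an inconclusive probe, so $\Delta\le2\epsilon_r/s$. By (2), the sum of $s\,w_c(\epsilon_r)$ over these rounds is $O(w_c(\Delta)/\eta)$. They therefore cost $O(\eta^{-4}H_c)$.

Finally, the probe in round $r$ measures arm $i$ at most $O(\eta^{-5})/\max\{\epsilon_r/s,D_i\}^2$ times. The rounds with $\epsilon_r\ge sD_i$ form a geometric sum. By (7), only $O(\eta^{-2})$ other rounds contain $i$. Probes therefore cost $O(\eta^{-7}H_c)$, which proves (d). ∎

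### 4.4 Proofs of the upper bounds

**Reliability.** If $\Delta<1/T$, then $H_c\ge T$, and the trivial cost bound $3T$ suffices. Otherwise $\log T\le\sigma\le5\log T$.

Ignore the cap $\tau\le T$ and charge $T\Delta_i$ for deploying arm $i$. This can only increase the cost. Define all trials on the common streams, whether or not they are run, and let $\mathcal G_k$ be the event of Lemma 4 for trial $k$. Put

$$k_1=\max\{k_0,\lceil\sqrt\sigma\rceil+1\},\qquad s_1=k_1^2=\sigma+O(\sqrt{\log T}).$$

For $k\ge k_1$, Lemma 4(a) shows that trial $k$ ends the experiment on $\mathcal G_k$. So a trial $k>k_1$ is run only on $\mathcal G_{k-1}^c$.

Apply Lemma 3 with $\mathcal B=\mathcal G_k^c$ for $k\le k_1$, and with $\mathcal B=\mathcal G_{k-1}^c$ for $k>k_1$. These contributions sum to $O(H_c)$. The costs in Lemma 4(d), summed over $k\le k_1$, are $O(\sqrt{s_1}\log^8s_1)H_c=o(H_c\log T)$.

It remains to count the main entries of typical suboptimal arms and the reserve entries of $I^*$, over trials $k\le k_1$ that are run and on which $\mathcal G_k$ holds. Because entries are reused, only the largest sample size matters.

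Write $B=B_{s_1}$. For Universal, Lemma 4(b) and (c) bound these sizes by

$$\frac{\max\{2B(\Delta_j)^+,\,4B(\Delta)^+\}+o(\log T)}{\Delta_j^2}\quad(j\ne I^*),\qquad\frac{4B(\Delta)^++o(\log T)}{\Delta^2}\quad(\text{arm }I^*).\tag{9}$$

For Tuned, the screening bound is the same. Every returned arm is accepted, so at most one of these trials has a test. That test costs $O(s_1H_c)$, by comparison with the feasible sizes used by Universal.

Both algorithms thus have cost $O(H_c\log T)$ on every instance in Assumption 1. They are reliable.

**Upper bound in Theorem 1.** Run Tuned along a resolvable sequence. Then $\sigma=\log T$, so $k_1=k_0$ and only the first trial remains to be counted. Uniformly in $j$, we have $b_j\le B(\Delta_j)\le(1+o(1))b_j$.

Choose a feasible $\boldsymbol n$ in (1) with cost $(1+o(1))V^*$. By Lemma 4(b), screening reads at most

$$(2+o(1))b_j/\Delta_j^2\le(1+o(1))n_j$$

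main entries of a typical arm $j\ne I^*$.

Suppose there is a test in round $r$. By Lemma 4(c), $d_j\sim\Delta_j$ and $z_r\sim b_j$, uniformly over its arms. Restrict $\boldsymbol n$ to $S_r$, multiply it by a suitable $1+o(1)$, and truncate it at $s^4/\epsilon_r^2$. The result satisfies (4), since truncation adds at most $2\epsilon_r^2/s^4$ to the left side and the right side is at least $\epsilon_r^2/(16s^3)$. The chosen sizes therefore obey

$$\sum_{i\in S_r}C_im_i\le(1+o(1))\sum_{i\in S_r}C_in_i.$$

Also $m_j\ge2z_r/d_j^2\ge2b_j/\Delta_j^2$. So screening and testing together read at most $(1+o(1))m_j$ main entries of a typical suboptimal arm in $S_r$.

The total cost is at most $(1+o(1))V^*+o(H_c\log T)$. By (3), the last term is $o(V^*)$. ∎

**Upper bound in Theorem 2.** Run Universal along a resolvable sequence. Now $\sigma=\log(TH_1/H_c)$, so

$$B(\Delta_j)=\log\frac{T\Delta_j}{H_c}+\log\frac{H_1}{H_1(\Delta_j)}+o(\log T).\tag{10}$$

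In particular, $B(\Delta)=b_{\min}+o(\log T)$. The first term of (10) is at most $b_j$.

To bound the second term, group the suboptimal arms by the dyadic interval containing their gap. There are $O(\log T)$ groups. Suppose the group of $j$ has $p$ arms and total $w_c$-weight $W_j$. Then

$$H_1\le\frac{2H_c}{c+\Delta},\qquad H_1(\Delta_j)\ge\frac p{4\Delta_j^2}\ge\frac{W_j}{16(c+\Delta_j)}.$$

By (2), $(c+\Delta_j)/(c+\Delta)\le\Delta_j/\Delta\le e^{b_j}$. Hence

$$B(\Delta_j)\le2b_j+\log(32H_c/W_j)+o(\log T).$$

Concavity of the logarithm, applied across the groups, gives

$$\sum_{j\ne I^*}w_c(\Delta_j)\log(32H_c/W_j)=O(H_c\log\log T).$$

Substituting in (9), the total cost is at most

$$\frac{4c\,b_{\min}}{\Delta^2}+4\sum_{j\ne I^*}w_c(\Delta_j)b_j+o(H_c\log T).$$

By (3), this is at most $(2+o(1))V^*$. ∎

## 5. Top-two Thompson sampling

**Proof of Theorem 3.** Put $\ell=\log T$ and $\epsilon=T^{-\gamma}$. The sequence is resolvable, with

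$$b_2\sim(1-3\gamma)\ell,\qquad b_3\sim\ell,\qquad V^*\sim8(1-3\gamma)\ell/\epsilon^2.$$

Fix $x>0$ and $y<1$ with $x+2\gamma<y$. Let $n=\lceil2y\ell\rceil$ and $t_1=8x\ell/\epsilon^2$. By Lemma 2, arm 3 is measured more than $n$ times before stopping, with probability tending to one.

We show that, with probability tending to one, its $(n+1)$st measurement does not occur by time $t_1$. It then follows that $\mathbb E\tau\ge(1-o(1))t_1$, and letting $x\uparrow1-2\gamma$ proves the theorem.

In the rest of the proof, $N_i$ and $\hat\theta_i$ are the current counts and averages. The posterior laws are independent $N(\hat\theta_i,1/N_i)$. Let $\Phi$ be the standard normal distribution function, and put

$$Z_{ij}=\frac{\hat\theta_i-\hat\theta_j}{\sqrt{1/N_i+1/N_j}}.$$

The conditional probability $\psi$ that arm 3 is one of the two candidates satisfies

$$\psi=\alpha_3+\sum_{i=1,2}\frac{\alpha_i\alpha_3}{1-\alpha_i}\le\frac{2\alpha_3}{\min_{i=1,2}(1-\alpha_i)}\le\frac{2\,\Phi(-\max\{Z_{13},Z_{23}\})}{\Phi(-|Z_{12}|)}.\tag{11}$$

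By the law of the iterated logarithm, the following holds with probability tending to one. For both $M=\ell^2$ and $M=T$, the average of the first $k\le M$ outcomes of each arm has error at most $(\log M)^{1/4}/\sqrt k$. It suffices to consider periods in which the current averages obey these bounds.

*Periods $t\le\ell^2$.* Let $i\in\{1,2\}$. Arm $i$ is best if its posterior draw exceeds 1 while the other two draws fall below their true means. Since $\epsilon\sqrt{N_i}\le1$ for large $T$,

$$\alpha_i\ge\Phi\big(-(2\log\ell)^{1/4}-1\big)^3=\ell^{-o(1)}.$$

So both candidates lie in $\{1,2\}$ with conditional probability at least $\alpha_1\alpha_2=\ell^{-o(1)}$. By comparison with a binomial variable, $\max\{N_1,N_2\}\ge\ell^{1/4}$ by time $\sqrt\ell$, with probability tending to one.

Any period with $N_3=n$ comes after time $\sqrt\ell$. In such a period, $\max\{Z_{13},Z_{23}\}\ge\ell^{1/8}/2$, so (11) gives $\psi\le\ell^{o(1)}\exp(-\ell^{1/4}/8)$. The sum over $t\le\ell^2$ tends to zero.

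*Periods $\ell^2<t\le t_1$.* If $N_3=n$, then $\max\{N_1,N_2\}\ge\ell^2/3$. Hence

$$\max\{Z_{13},Z_{23}\}\ge(1-o(1))\sqrt{2y\ell}.$$

Since $1/N_1+1/N_2\ge4/t_1$, we also have

$$|Z_{12}|\le\tfrac12\epsilon\sqrt{t_1}+\sqrt2\,\ell^{1/4}=(1+o(1))\sqrt{2x\ell}.$$

By (11), $\psi\le T^{x-y+o(1)}$. There are at most $T^{2\gamma+o(1)}$ such periods, and $x+2\gamma<y$. This sum also tends to zero. ∎
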